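# On the Running Time of the Metropolis Attack on Substitution Ciphers over Random Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the digram Metropolis attack on a substitution cipher over Wertheimer's random alphabet with $N$ symbols. Using exact digram frequencies, Wertheimer showed that the key has non-vanishing Gibbs measure once the inverse temperature $\beta$ exceeds $CN\ln N$. We allow the frequencies to be exact or to be counted in a text of length $n\gg N\ln N$. We locate the transition at $\beta=(2+o(1))N\ln N$. For every $\beta\ge0$ we then find the order of $\ln T$, where $T$ is the expected time to reach the key from the worst starting point. It is always at least $c\sqrt N\ln^{3/2}N$, and for the usual choice $\beta=n$ it is at least $cN\ln N$. When $\beta=\alpha N\ln N$ with $\alpha\ge1$ fixed, the time from a uniformly random start is $(N!)^{1/(2\alpha)+o(1)}$. All results hold with probability tending to one as $N\to\infty$.

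## 1 Introduction

### 1.1 Cryptographic Background

A substitution cipher relabels $N$ symbols by a secret permutation. The attack of Coram and Beineke, described by Diaconis [6], scores each candidate decryption by the frequencies of its digrams and searches the permutation group $S_N$ with the Metropolis algorithm. Connor [5] and Chen and Rosenthal [3] found that it works very well for English.

To analyze the attack, Wertheimer [11] introduced random alphabets. Let $\xi_{ij}$, $1\le i,j\le N$, be independent and uniform on $[0,1]$. The language is the Markov chain with transition probabilities $p_{ij}=\xi_{ij}/\sum_l\xi_{il}$. Its stationary distribution is $\pi$, and its digram frequencies are $\gamma_{ij}=\pi_ip_{ij}$.

Let $\hat\gamma_{ij}$ be the frequency of the digram $ij$ in a plaintext obtained by running the stationary chain for $n$ steps. We allow $n=\infty$, meaning $\hat\gamma=\gamma$. Composing each candidate with the encryption map, we may assume that the key is the identity. The score and the Gibbs measure are

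$$H(\sigma)=\sum_{i,j}\hat\gamma_{ij}\ln\gamma_{\sigma(i)\sigma(j)},\qquad \mathcal P_\beta(\sigma)\propto e^{\beta H(\sigma)} .$$

The Metropolis chain proposes to compose its state $\sigma$ with a uniform transposition. It accepts the result $\eta$ with probability $\min\{1,\mathcal P_\beta(\eta)/\mathcal P_\beta(\sigma)\}$. The usual attack takes $\beta=n$.

Wertheimer's results concern $n=\infty$. With high probability, every transposition loses at least $c/N$ in score [11, Theorem 4.1], and $\mathcal P_\beta(id)\ge c$ when $\beta\ge CN\ln N$ [11, Theorem 4.4]. He offers the second result as evidence that the algorithm finds the key, but gives no bound on the time this takes.

### 1.2 A Brief Summary of Main Results

We ask three questions:

1. At what value of $\beta$ does the key come to dominate the Gibbs measure?
2. How long does the chain take to reach the key?
3. Which $\beta$ is fastest?

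Throughout, $N\to\infty$, the parameters $n$ and $\beta\ge0$ are deterministic functions of $N$, and

$$\frac{n}{N\ln N}\to\infty,\qquad \bar n:=\min\{n,N^2\}. \tag{1}$$

"With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1.1.** *Assume (1). W.h.p., uniformly over $m$ and over permutations $\sigma$ moving $m$ symbols,*

$$H(id)-H(\sigma)=\frac mN\Big(1-\frac m{2N}+o(1)\Big). \tag{2}$$

*Moreover, w.h.p. there is a unique $\beta_c$ with $\mathcal P_{\beta_c}(id)=1/2$. For each fixed real $x$, in probability,*

$$\frac{\beta_c}{N\ln N}\to2,\qquad \mathcal P_{\beta_c+x}(id)\to\frac1{1+e^{-x/2}} .$$

This is a sharp form of Theorems 4.1 and 4.4 of [11], and it also covers sampled text.

Our main result answers the other two questions. Let $\tau$ be the first time the chain visits the identity. Let $T=\max_\sigma\mathbb E_\sigma\tau$, with the alphabet and the text held fixed. Define

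$$\Lambda=\min\Big\{N\ln N,\frac{N^2\ln^2N}{\beta}\Big\}+\frac{\beta N\ln N}{\bar n},\qquad \Phi=\max_{0\le k\le N}\Big(\ln k!-\frac{\beta k^2}{2N^2}\Big).$$

**Theorem 1.2.** *Assume (1). There are absolute constants $c,C>0$ such that the following hold w.h.p.*

*(a) For any $\beta=\beta(N)\ge0$, we have $c\Lambda\le\ln T\le C\Lambda$.*

*(b) If $\beta^2=o(\bar nN\ln N)$, then $\ln T=(1+o(1))\Phi$.*

*(c) If $\beta^3=o(\bar nN^2\ln^2N)$ and the starting permutation is uniformly random, then $\ln\tau=(1+o(1))\Phi$.*

Three cases are worth recording.

- If $\beta=\alpha N\ln N$ with $\alpha\ge1$ fixed, which is the scale considered in [11], the chain needs $(N!)^{1/(2\alpha)+o(1)}$ steps from a random start.
- If $\beta=n<\infty$, then $\ln T\asymp N\ln N\cdot\max\{1,n/N^2\}$. From the worst start, the usual attack takes at least a fixed power of $N!$ steps, however long the text is.
- The smallest order of $\ln T$ is $(N\ln N)^{3/2}/\sqrt{\bar n}$, attained at $\beta\asymp\sqrt{\bar nN\ln N}$. For $n\ge N^2$ this order is $\sqrt N\ln^{3/2}N$.

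### 1.3 Related Work and Methods

Maximizing $H$ is a graph alignment problem. For correlated Gaussian and dense Erdős–Rényi graphs, Wu, Xu and Yu found the sharp statistical thresholds [12, 13]. For independent graphs, Du, Gong and Huang proved barriers for stable and online algorithms [7]. We know of no earlier determination of the running time of the cipher chain as $N$ grows.

Several of our tools come from earlier work. Lower bounds through a separating set of small Gibbs measure appear in Jerrum's work on planted cliques [9]. Ben Arous, Wein and Zadik [2] used such sets to obtain subexponential lower bounds for sparse PCA, and Chen, Sheehan and Zadik [4] studied when low-temperature chains succeed in sparse models. Our upper bound uses random paths in the manner of Sinclair [10]. Section 5 uses planting, as in Achlioptas and Coja-Oghlan [1]. It is justified by a truncated second moment organized by short cycles, an idea we take from [12].

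Section 2 sets up the model, and Section 3 proves Theorem 1.1. Sections 4 and 5 prove the upper and lower bounds of Theorem 1.2.

## 2 The Random Model

### 2.1 Notation

The letters $c,C$ denote positive absolute constants. Error terms are deterministic and uniform over permutations and symbols. Put

$$\nu=\frac n{N^2},\quad \theta=\frac\beta{N^2},\quad s^2=\frac13+\frac1\nu,\quad \kappa=s\sqrt{N\ln N},\quad \varepsilon=\frac\kappa N,\quad \lambda=\frac{\ln N}{\kappa}.$$

We shall often use that

$$\lambda^2s^2=\frac{\ln N}N,\qquad \lambda s^2=\varepsilon\to0,\qquad \lambda\ln N\to0 .$$

With $k_0=\min\{N,(\ln N)/\theta\}$ we have $\Lambda\asymp k_0\ln N+\theta\kappa^2$. The hypotheses of Theorem 1.2(b) and (c) read $\theta/\lambda\to0$ and $(\theta/\lambda)^3=o(\varepsilon)$, respectively.

A maximizer in the definition of $\Phi$ is at most $2k_0$. Testing $k=\lfloor k_0/2\rfloor$ then shows that

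$$\theta\le\lambda\quad\Longrightarrow\quad \Phi\asymp\Lambda\asymp k_0\ln N\ge\kappa\ln N\ge\theta\kappa^2. \tag{3}$$

Write $f(\sigma)$ for the number of fixed points of $\sigma$, and $\psi(z)=e^z-1-z$. A *cell* is a pair $e=(i,j)$, lying in row $i$ and column $j$. We set $\sigma e=(\sigma(i),\sigma(j))$. Define

$$W_e=2\xi_e,\qquad x_e=W_e-1,\qquad b_e^{(L)}=\max\{1+\ln\xi_e,-L\}-e^{-L-1},\qquad b_e=b_e^{(10\ln N)} .$$

Then $-11\ln N\le b\le1$, $\mathbb Eb=0$, $\mathbb Eb^2\to1$, and $\mathbb E[Wb]=\frac12+O(N^{-10})$. Finally, let $A_e=N^2\hat\gamma_e$ and $r_i=N^2\pi_i/\sum_jW_{ij}$, so that $\gamma_{ij}=r_iW_{ij}/N^2$.

### 2.2 Generating the Text

Given the alphabet, take independent Poisson processes $\Pi_e$ of rates $\nu W_e$. Each row has its own clock. While the text is at symbol $i$, run clock $i$ until some $\Pi_{ij}$ jumps, and then move to $j$. This produces the required Markov chain.

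Let $t_i$ be the reading of clock $i$ after $n$ moves, and write $t_e=t_i$ for $e$ in row $i$. Then $A_e=\Pi_e(t_e)/\nu$. Define

$$M_e^u=\frac{\Pi_e(t_e)-\Pi_e(u)}{\nu}-(t_e-u)W_e .$$

For $n=\infty$, put $t_i=r_i$ and $M^u_e=0$. In either case

$$A_e=W_e+(t_e-1)W_e+M^0_e . \tag{4}$$

**Lemma 2.1.** *For a suitable $\delta=C\varepsilon$, the following event $G$ holds w.h.p.*

1. *We have $\max_i|t_i-1|\le\delta$ and $\sum_i|t_i-1|\le C\kappa/\ln^{1/4}N$.*
2. *Every row sum and column sum of $(e^{|b_e|/10})$ is at most $CN$.*
3. *Up to an additive term independent of $\sigma$,*
$$N^2H(\sigma)=\sum_eA_eb_{\sigma e}+\sum_iU_{i\sigma(i)},$$
*where $\max_{i,j}|U_{ij}|=o(\kappa)$ and $\sum_i\max_j|U_{ij}|=o(\kappa^2)$.*

*Proof.* Say that a random vector $z$ has *size* $\rho$ if w.h.p. $\|z\|_\infty\le C\rho\sqrt{\ln N}$ and $\|z\|_1\le C\rho N\ln^{1/4}N$. Outside an event of exponentially small probability, all $p_{ij}\le3/N$. The rows of $P=(p_{ij})$ are independent. By the Hoeffding and Markov inequalities, the vectors $(N^{-1}\sum_jW_{ij}-1)_i$ and $\mathbf 1P-\mathbf 1$ therefore have size $N^{-1/2}$.

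Since $\mathbb E|W-1|=1/2$, w.h.p. all row and column sums of $(|p_{ij}-1/N|)$ are at most $0.6$. Every $z$ with zero sum then satisfies $\|z\|\le\frac52\|z-zP\|$ in both norms. Taking $z=N\pi-\mathbf 1$ shows that $N\pi-\mathbf 1$ and $r-\mathbf 1$ have size $N^{-1/2}$.

For finite $n$, let $n_i$ count the digrams that begin with $i$. The quantity $n_j-\sum_in_ip_{ij}$ is within $1$ of a martingale with increments bounded by $1$ and predictable variance at most $v=3n/N$. By Freedman's inequality [8], such a martingale exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2v+2y)}$. Taking $z_i=Nn_i/n-N\pi_i$, we find that $(Nn_i/n-1)_i$ has size $s/\sqrt N$.

Given the alphabet and the text, $\nu t_i\sum_jW_{ij}$ is a sum of $n_i$ independent standard exponential variables. Thus $(t_i-1)_i$ also has size $s/\sqrt N$, which is part 1.

Part 2 follows from a fourth moment bound. For part 3, w.h.p. no $b_e$ is truncated, and we may take $U_{ij}=(\sum_lA_{il}-N)\ln r_j$. The sizes found above give the stated bounds. ■

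*Remark.* The score in [6] uses $p$ in place of $\gamma$ inside the logarithm. This only replaces $r_j$ by $N/\sum_lW_{jl}$ in $U_{ij}$, so both theorems hold for that score too.

### 2.3 Large Deviation Bounds

A *list* is a collection of triples $(\chi,e,e')$ with $|\chi|\le1$ in which each cell appears in at most 16 triples.

**Lemma 2.2.** *Let $(\omega_e)$ be i.i.d. Let $u,v$ be functions of one such variable with $|u|\le u_0$, $\mathbb Ee^{|v|/2}\le C$ and $\mathbb E[u^2e^{|v|/2}]\le v_0$. For a deterministic list of $l$ triples, put $Y=\sum\chi\,u(\omega_e)v(\omega_{e'})$. Then*

$$\mathbb Ee^{\mu(Y-\mathbb EY)}\le e^{C\mu^2v_0l}\qquad\text{for }|\mu|\le1/(124u_0).$$

*In particular, $|Y-\mathbb EY|\le C(\sqrt{v_0lz}+u_0z)$ with probability at least $1-2e^{-z}$.*

*Proof.* Greedy coloring splits the list into 31 classes, each consisting of independent terms. For a single term $Z$ and $|\mu'|\le1/(4u_0)$,

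$$\ln\mathbb Ee^{\mu'(Z-\mathbb EZ)}\le\mathbb E\psi(\mu'Z)\le C\mu'^2v_0 .$$

Apply Hölder's inequality over the classes, and then the Chernoff bound. ■

Let $\mathcal F_u$ be generated by the alphabet and by all the Poisson processes up to time $u$.

**Lemma 2.3.** *Let $n<\infty$ and $u\in\{0,1-\delta\}$. For $\mathcal F_u$-measurable numbers $g_e$,*

$$\mathbb E\Big[1_G\exp\Big(\sum_eg_eM^u_e\Big)\Bigm|\mathcal F_u\Big]\le\exp\Big(2(1+\delta-u)\nu\sum_e\psi(g_e/\nu)\Big). \tag{5}$$

*If all cells $e'$ of an $\mathcal F_u$-measurable list lie in a union of $m$ rows and $m$ columns, then for $|\mu|\le\lambda$,*

$$\mathbb E\Big[1_G\exp\Big(\mu\sum\chi M^u_eb_{e'}\Big)\Bigm|\mathcal F_u\Big]\le N^{C(1+\delta-u)m}. \tag{6}$$

*Proof.* Given $\mathcal F_u$, the increments after time $u$ are independent Poisson processes, and the clocks are run without looking ahead. Optional stopping of the Poisson exponential martingale gives

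$$\mathbb E\Big[1_G\exp\Big(\sum_eg_eM_e^u-\nu\sum_e(t_e-u)W_e\psi(g_e/\nu)\Big)\Bigm|\mathcal F_u\Big]\le1 .$$

This implies (5). For a list, convexity of $\psi$, the bound $\lambda/\nu\le\varepsilon$ and part 2 of Lemma 2.1 give

$$\nu\sum_e\psi(g_e/\nu)\le\frac{C\lambda^2}{\nu}\sum_{\text{triples}}e^{|b_{e'}|/10}\le Cm\ln N .$$

This proves (6). ■

## 3 Gibbs Measure

Put $R(\sigma)=N^2H(\sigma)-f(\sigma)^2/2$. If $\sigma$ moves $i$, let $\sigma^i=(i\ \ \sigma(i))\circ\sigma$. This permutation fixes $i$ and has one or two more fixed points than $\sigma$. The next proposition is the basis of Theorem 1.1 and of the upper bounds in Theorem 1.2.

**Proposition 3.1.** *There is a constant $C_0$ such that w.h.p., for every $\sigma\ne id$, at least half of the symbols $i$ moved by $\sigma$ satisfy $|R(\sigma^i)-R(\sigma)|\le C_0\kappa$.*

We call these symbols *good* for $\sigma$.

*Proof.* Fix $\sigma$, let $D$ be its set of moved symbols, and let $m=|D|$. Fix signs $\chi_i$ for $i\in D$. There are at most $(2N)^m$ such choices for each $m$.

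The permutations $\sigma^i$ and $\sigma$ differ only at $i$ and $\sigma^{-1}(i)$. Hence

$$\sum_{i\in D}\chi_i\sum_eA_e(b_{\sigma^ie}-b_{\sigma e})=\sum\chi A_eb_{e'}$$

for a list of at most $8mN$ triples, in which every $e'$ has a coordinate in $D$. Split $A_e$ according to (4).

- The sum involving $W_e$ has mean $\frac12\sum_i\chi_i\big(f(\sigma^i)^2-f(\sigma)^2\big)+o(1)$. By Lemma 2.2 it is within $Cm\kappa$ of its mean, except with probability $2N^{-3m}$.
- On $G$, the sum involving $(t_e-1)W_e$ is at most $C\delta mN\le Cm\kappa$.
- By (6) with $\mu=\lambda$, the probability that $G$ holds and the sum involving $M_e^0$ exceeds $Cm\kappa$ is at most $N^{-3m}$.

The terms $U_{ij}$ contribute $o(m\kappa)$. A union bound shows that w.h.p. $\sum_{i\in D}|R(\sigma^i)-R(\sigma)|\le Cm\kappa$ for all $\sigma$. Take $C_0=2C$. ■

*Proof of Theorem 1.1.* At most $m$ good corrections lead from $\sigma$ to the identity. So $|R(\sigma)-R(id)|\le C_0m\kappa$, which is (2).

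Write $\mathcal P_\beta(id)=1/(1+Z(\beta))$, where $Z(\beta)=\sum_{\sigma\ne id}e^{\beta(H(\sigma)-H(id))}$. By (2), $Z$ decreases strictly from $N!-1$ to $0$, so $\beta_c$ is well defined.

Fix a small $\alpha>0$. At $\beta=(2+\alpha)N\ln N$ we have $Z\le\sum_{m\ge2}N^{m-(1+\alpha/3)m}\to0$. At $\beta=(2-\alpha)N\ln N$ we have $Z\ge(N!-1)e^{-(1/2+o(1))\beta}\to\infty$. Thus $\beta_c\sim2N\ln N$.

For $\beta\sim2N\ln N$, the same counting shows that permutations with $m\le(1-\alpha)N$ contribute $o(1)$ to $Z$. All other permutations have $H(id)-H(\sigma)=\frac12+O(\alpha^2)+o(1)$. Since $Z(\beta_c)=1$ and $\alpha$ is arbitrary, $Z(\beta_c+x)\to e^{-x/2}$. ■

## 4 Upper Bounds on the Running Time

From now on we write $\mathcal P=\mathcal P_\beta$. Define

$$\phi(k)=\ln k!-\theta k^2/2+k(C_0\theta\kappa+2).$$

**Proposition 4.1.** *W.h.p., $\ln T\le\max_{0\le k\le N}\phi(k)+C\ln(N+\beta)$.*

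*Proof.* Draw a permutation from $\mathcal P$, and repeatedly correct a uniformly chosen good symbol until the identity is reached. Let $\rho(\eta)\mathcal P(\eta)$ be the probability that this path visits $\eta$. Let $\rho_k$ be the maximum of $\rho(\eta)$ over $f(\eta)=k$, with an empty maximum equal to zero.

Fix $\eta$ with $k$ fixed points and consider the pairs $(\sigma,i)$ with $\sigma^i=\eta$. There are $k(N-k)$ pairs with $f(\sigma)=k-1$ and $k(k-1)$ pairs with $f(\sigma)=k-2$. A good $i$ is chosen with probability at most $2/(N-f(\sigma))$, and for such an $i$,

$$\mathcal P(\sigma)/\mathcal P(\eta)\le\exp\big(C_0\theta\kappa-\theta(k^2-f(\sigma)^2)/2\big).$$

It follows that

$$\rho_k\le1+2e^{-2}e^{\phi(k)-\phi(k-1)}\rho_{k-1}+e^{-4}e^{\phi(k)-\phi(k-2)}\rho_{k-2}.$$

By induction, $\rho_k\le\sum_{l\le k}e^{\phi(k)-\phi(l)}$. The increments of $\phi$ form a concave sequence that starts positive, so they change sign at most once. As $\phi(0)=0$, we obtain $\rho_k\le(N+1)e^{\max\phi}$.

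The path therefore uses an edge $\{\sigma,\eta\}$ with probability at most $(N+1)e^{\max\phi}\min\{\mathcal P(\sigma),\mathcal P(\eta)\}$. The conductance of this edge in the Metropolis chain is $\min\{\mathcal P(\sigma),\mathcal P(\eta)\}/\binom N2$. Let $\mathcal D$ be the Dirichlet form of the chain. Paths have at most $N$ steps, so Cauchy–Schwarz along the path gives

$$\sum_\sigma\mathcal P(\sigma)g(\sigma)^2\le B\,\mathcal D(g,g)\quad\text{whenever }g(id)=0,\qquad B=N^4e^{\max\phi}.$$

The kernel killed at the identity is self-adjoint and has nonnegative entries. Its norm is thus its top eigenvalue, which is at most $1-1/B$. Hence $\mathbb P_\sigma(\tau>t)\le\mathcal P(\sigma)^{-1/2}e^{-t/B}$, and $\mathbb E_\sigma\tau\le CB(1+\ln(1/\mathcal P(\sigma)))$. By (2), $\mathcal P(\sigma)\ge e^{-\beta}/N!$, which completes the proof. ■

*Proof of the upper bounds in Theorem 1.2.* We have $\phi(k)\le k(\ln N+2+C_0\theta\kappa)-\theta k^2/2$. If $\theta\ge\lambda$, this gives $\max\phi\le C\theta\kappa^2$. If $\theta\le\lambda$, then $\phi(k)>0$ forces $k\le Ck_0$, so

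$$\max\phi\le\Phi+Ck_0(1+\theta\kappa).$$

By (3) this is $O(\Lambda)$, and it is $(1+o(1))\Phi$ when $\theta/\lambda\to0$. Also $\ln(N+\beta)=o(\Lambda)$. This proves the upper bounds in (a) and (b). Markov's inequality gives the one in (c). ■

## 5 Lower Bounds on the Running Time

Suppose every path from a set $\mathcal A$ to the identity meets a set $\mathcal B$. If an initial measure on $\mathcal A$ is at most $\rho\mathcal P$, then stationarity gives

$$\mathbb P(\tau\le t)\le(t+1)\rho\,\mathcal P(\mathcal B). \tag{7}$$

In particular, $T+1\ge c\,\mathcal P(\mathcal A)/\mathcal P(\mathcal B)$.

We use two kinds of barrier. At high temperature, $\mathcal B$ is a level set of the number of fixed points. At low temperature, it surrounds one wrong permutation with a very high score.

**Proposition 5.1.** *Suppose $\theta\le0.8\lambda$. Let $k$ attain the maximum defining $\Phi$, let $\mathcal B=\{\sigma:f(\sigma)\in\{k,k+1\}\}$, and let $\mathcal A$ be the set of $N$-cycles. Then w.h.p.*

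$$\mathcal P(\mathcal B)\le e^{-(1-o(1))\Phi}\,\mathcal P(\mathcal A).$$

*If also $(\theta/\lambda)^3=o(\varepsilon)$, then w.h.p. all but $o(N!)$ permutations $\sigma$ satisfy $f(\sigma)<k$ and $\mathcal P(\mathcal B)\le e^{-(1-o(1))\Phi}N!\,\mathcal P(\sigma)$.*

**Proposition 5.2.** *Let $J=\lfloor\kappa/10\rfloor$ and $\mu=0.8\lambda$. Let $\mathcal B(\sigma)$ be the set of permutations that differ from $\sigma$ at exactly $J$ or $J+1$ symbols. W.h.p. there is a permutation $\sigma$ without fixed points such that*

$$\sum_{\eta\in\mathcal B(\sigma)}e^{\mu N^2(H(\eta)-H(\sigma))}\le N^{-J/5}.$$

*Proof of the lower bounds in Theorem 1.2.* A step changes a permutation at no more than two symbols, so neither barrier can be skipped. If $\theta\le0.8\lambda$, the bounds in (a), (b) and (c) follow from Proposition 5.1, (7) and (3).

If $\theta\ge\mu$, then $\Lambda\asymp\theta\kappa^2$. Raising the sum in Proposition 5.2 to the power $\theta/\mu\ge1$ gives $\mathcal P(\mathcal B(\sigma))/\mathcal P(\sigma)\le e^{-\theta\kappa J/4}$. Apply (7) with $\mathcal A=\{\sigma\}$. ■

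It remains to prove the two propositions. Both use the construction in the next subsection.

### 5.1 Planting a False Key

Fix $t_*\in\{1-\delta,1+\delta\}$. The *marks* $\omega_e=(\xi_e,\Pi_e(t_*))$ are i.i.d. Put

$$a_e^\circ=\Pi_e(t_*)/\nu-t_*W_e+x_e .$$

For $n=\infty$, put $\omega_e=\xi_e$ and $a_e^\circ=x_e$. Let $\bar a=s^2\varepsilon^{-1/4}$, and let $a_e$ be $\min\{a_e^\circ,\bar a/2\}$ minus its mean.

The cap is active with probability smaller than any power of $N$, even if $\Pi_e(t_*)$ is replaced by any Poisson variable of mean at most $4\nu$. Indeed, this probability is at most $(4e\nu/m)^m$, where $m=\frac12(1+\nu/3)\varepsilon^{-1/4}\to\infty$ and $\nu/m\to0$. Either $\nu\le N^{-1/2}$ or $m\ge N^{1/20}$, and the claim follows in both cases. Thus

$$-2\le a\le\bar a,\qquad \mathbb Ea^2\sim s^2,\qquad \mathbb E[a^2\mid\xi]\le Cs^2,\qquad \mathbb E[a\mid\xi]=x+O(N^{-10}).$$

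Let $\tilde b=b^{(2\ln(1/\varepsilon))}$. Then $\|b-\tilde b\|_2=O(\varepsilon)$. Since $\lambda\bar a=\varepsilon^{3/4}$, we also have $\lambda\bar a\sup|\tilde b|\to0$.

Fix an integer $q\ge1$; we will use only $q=1$ and $q=10^4$. Split the symbols into $q$ blocks whose sizes differ by at most one, and choose a *root* in each block. A cell is *inner* if its coordinates lie in the same block, and *outer* otherwise. Let $\mathcal C$ be the set of permutations whose cycles are exactly these blocks. For $\sigma\in\mathcal C$ put

$$L_\sigma=\prod_e(1+\lambda_ea_e\tilde b_{\sigma e}).$$

The coefficients $\lambda_e\in[0,4q\lambda]$ may depend on $\sigma$, subject to three rules:

- They vanish in root rows.
- They are deterministic on outer cells, and are functions of the outer marks on inner cells.
- At most $N/\ln N$ rows contain a coefficient larger than $1.3\lambda$.

Then $L_\sigma$ is the density of a probability measure $Q_\sigma$ on the marks, which can be sampled sequentially. Reveal the outer cells first and then the inner ones. Within each kind, take the rows of a block with root $i_0$ in the order $\sigma(i_0),\sigma^2(i_0),\dots,i_0$. Given the past, $\omega_{\sigma e}$ has density $1+\lambda_ea_e\tilde b$ with respect to its original law.

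Because $\mathbb Ea=0$, induction shows that the marks within any one row keep their original joint law. The pairs $(\omega_e,\omega_{\sigma e})$, with $e$ ranging over the outer cells of a non-root row, are independent with density $1+\lambda_ea_e\tilde b_{\sigma e}$. The same holds for inner cells, conditionally on the outer marks.

**Lemma 5.3.** *We have $|\mathcal C|^{-1}\sum_{\sigma\in\mathcal C}L_\sigma\to1$ in $L^1$. Consequently, let $\mathcal R$ and $\mathcal E_\sigma$ be events depending on the marks, with $\mathbb P(\mathcal R)\to1$ and $\max_\sigma Q_\sigma(\mathcal R\setminus\mathcal E_\sigma)\to0$. Then w.h.p.*

$$\sum_{\sigma\in\mathcal C}L_\sigma1_{\mathcal E_\sigma}\ge|\mathcal C|/2 .$$

*Proof.* Let $L_{\sigma,i}$ be the product of the factors of $L_\sigma$ with $e$ in row $i$. If $K$ is centered and uniformly $o(1)$, then $\mathbb E[(1+K)\ln(1+K)]=(\frac12+o(1))\mathbb EK^2$ and $\mathbb E[(1+K)\ln^2(1+K)]\le2\mathbb EK^2$. So under $Q_\sigma$,

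$$\ln L_{\sigma,i}=\big(\tfrac12+o(1)\big)s^2\sum_j\lambda_{ij}^2+\text{an error of }L^2\text{ norm }O(\sqrt{\ln N}).$$

Since $1.3^2/2<0.9$, the event

$$\mathcal T_\sigma=\Big\{\sum_i(\ln L_{\sigma,i}-0.9\ln N)_+\le N\ln^{3/4}N\Big\}$$

has $Q_\sigma$-probability $1-o(1)$. It now suffices to show that $\mathbb E[L_\sigma L_{\sigma'}1_{\mathcal T_\sigma}]$, averaged over independent uniform $\sigma,\sigma'\in\mathcal C$, is at most $1+o(1)$.

*Expansion.* Draw links $e\to\sigma e$ and $e\to\sigma'e$. They form a multigraph of degree four with no link between outer and inner cells. Expand $L_\sigma L_{\sigma'}$ over sets of links. Integrate the inner marks first and then the outer ones; the following bounds are uniform in the coefficients.

The expectation of a term factors over its connected components. A component with a vertex of degree one has expectation zero. Since $|\mathbb E[a^i\tilde b^j]|\le Cs^i$ for $i,j\le2$, any other component with $l$ links contributes at most $(C\ln N/N)^{l/2}$ in absolute value. If $h_l$ counts the connected sets of $l$ links with no vertex of degree one, then

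$$\mathbb E[L_\sigma L_{\sigma'}]\le\exp\Big(\sum_{l\ge2}h_l\,(C\ln N/N)^{l/2}\Big). \tag{8}$$

As $h_l\le C^lN^2$, the terms with $l\ge5$ sum to $o(1)$, and those with $l\ge3$ sum to $o(N)$.

*Two bounds.* Let $\Gamma$ be the multigraph on the symbols with arcs $i\to\sigma(i)$ and $i\to\sigma'(i)$. Let $z$ be its largest number of vertex-disjoint cycles of length at most four, ignoring directions. A cycle of at most four links projects, in each coordinate, to a closed non-backtracking walk in $\Gamma$. Such a walk contains a short cycle, so only $Cz$ symbols can lie on one. Thus $h_2+h_3+h_4\le Cz^2$ and

$$\mathbb E[L_\sigma L_{\sigma'}]\le\exp\big(Cz^2\ln N/N+o(1)\big). \tag{9}$$

Let $\Delta$ be the set of $i$ with $\sigma'(i)=\sigma(i)$ or $\sigma'(\sigma(i))=i$. On $\mathcal T_\sigma$ we have $\prod_{i\in\Delta}L_{\sigma,i}\le N^{0.9|\Delta|+o(N)}$. Removing these factors removes all parallel links. The argument for (8) then gives

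$$\mathbb E[L_\sigma L_{\sigma'}1_{\mathcal T_\sigma}]\le N^{0.9|\Delta|+o(N)}. \tag{10}$$

*Averaging.* Any $l$ prescribed distinct arcs, each labeled $\sigma$ or $\sigma'$, are present with probability at most $(C/N)^l$. There are at most $(4N)^l$ possible labeled cycles of length $l$. Hence $\mathbb P(z\ge j)\le C^j/j!$. Conditioning on $\sigma$, we similarly get $\mathbb P(|\Delta|\ge j)\le\binom Nj(C/N)^j\le C^j/j!$.

For a small constant $c_1$ and $z\le c_1N$, the right side of (9) is at most $C\sqrt{z!}$. By dominated convergence, these pairs contribute at most $1+o(1)$. For the remaining pairs use (10). Since $\mathbb EN^{0.95|\Delta|}\le\exp(CN^{0.95})$, Hölder's inequality bounds their contribution by $N^{o(N)}\mathbb P(z>c_1N)^{1/19}=o(1)$.

This proves the convergence. The last assertion follows because $|\mathcal C|^{-1}\sum_\sigma L_\sigma1_{\mathcal R\setminus\mathcal E_\sigma}$ has mean $o(1)$. ■

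### 5.2 The High Temperature Barrier

*Proof of Proposition 5.1.* Let $\vartheta=\theta/\nu\le\varepsilon$. Define $y_e$ by $1+\vartheta y_e=e^{\vartheta b_e}/\mathbb Ee^{\vartheta b}$, with $y=b$ if $\vartheta=0$. Then

$$\mathbb Ey=0,\qquad b-1\le y\le C,\qquad y=b+O(\vartheta(1+b^2)).$$

For a vector $\mathbf t$ of clock readings put

$$w_\sigma(\mathbf t)=\prod_e(1+\vartheta y_{\sigma e})^{\Pi_e(t_e)}e^{-\theta t_eW_ey_{\sigma e}}\cdot\prod_ee^{\theta x_ey_{\sigma e}},$$

where the first product is omitted if $n=\infty$. Given the alphabet, this is a positive supermartingale as the clocks are run. Write $w_\sigma$ for its value at the end of the text.

A prime will indicate a second, independent mark. Put $F=\ln\mathbb Ee^{\theta xy'}$, so that $0\le F\le C\theta^2$.

*Step 1: comparison with the Gibbs weights.* Let $\rho_i=\sum_jW_{ij}y_{\sigma(i)\sigma(j)}$. Since $\sum_e\Pi_e(t_e)=n$, up to a term independent of $\sigma$ we have

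$$\theta\sum_eA_eb_{\sigma e}=\ln w_\sigma+\theta\sum_i(t_i-1)\rho_i .$$

For $n=\infty$ this is immediate from (4).

Apply Lemma 2.2 with a union bound over $\sigma$, sets of rows and signs. W.h.p., for every $\sigma$, the sum of $|\rho_i|$ over any $m$ rows is at most $f(\sigma)^2+CN\sqrt{m\ln N}+CN\ln N$. On $G$, all $|t_i-1|$ are $O(\varepsilon)$, and all but $o(N)$ of them are $o(\varepsilon)$. Including the terms $U_{ij}$, we obtain

$$\beta H(\sigma)=\text{const}+\ln w_\sigma+o\big(\theta f(\sigma)^2+\theta\kappa^2\big). \tag{11}$$

By (3), the error is $o(\Phi)$ whenever $f(\sigma)\le k+1$.

*Step 2: the weight of $\mathcal B$.* Optional stopping gives $\mathbb Ew_\sigma\le\mathbb E\prod_ee^{\theta x_ey_{\sigma e}}$. Each cell fixed by $\sigma$ contributes a factor $e^{(1/2+o(1))\theta}$.

For the other cells write $e^{\theta xy'}=e^F(1+\mathcal K(\xi,\xi'))$. The kernel $\mathcal K$ has mean zero, and its conditional means given either argument have $L^2$ norm $O(\theta^2)$. Moreover,

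$$\|\mathcal K\|_2^2=(\tfrac13+o(1))\theta^2\le0.65\ln N/N .$$

Expand over the links $e\to\sigma e$ as in (8). A single link contributes zero. A path of $l\ge2$ links contributes at most $C\theta^4\|\mathcal K\|_2^{l-2}$, and a full cycle of length $l$ at most $\|\mathcal K\|_2^l$. All paths, together with all cycles of length at least four, add $O(N^2\theta^4)=O(\ln^2N)$ to the exponent.

Suppose $\sigma\in\mathcal B$ has $f$ fixed points, $c_2$ two-cycles and $c_3$ three-cycles. On cells it has $2c_2(f+c_2)$ two-cycles and at most $2Nc_3$ three-cycles. We have $f\|\mathcal K\|_2^2=o(1)$, $N\|\mathcal K\|_2^3=o(1)$ and $c_2\le N/2$. These cycles therefore add at most

$$1.3\,c_2^2\ln N/N+c_2+c_3\le0.7\,c_2\ln c_2+c_2+c_3+1 .$$

The fraction of permutations with given $f,c_2,c_3$ is at most $1/(f!\,c_2!\,c_3!)$, so the sum over $c_2,c_3$ costs only a constant factor. By Markov's inequality and the choice of $k$, w.h.p.

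$$\sum_{\sigma\in\mathcal B}w_\sigma\le N!\,\exp\big(N^2F-(1-o(1))\Phi\big). \tag{12}$$

*Step 3: the weight of $\mathcal A$.* Use Section 5.1 with $q=1$, $t_*=1+\delta$, and $\lambda_e=\theta$ outside the root row. Then $\mathcal C=\mathcal A$. Let $w_\sigma^*$ be the value of $w_\sigma(\mathbf t)$ when every clock reads $t_*$. We have $\ln w_\sigma^*=\sum_eh(\omega_e,\omega_{\sigma e})$, where

$$h=\theta a^\circ y'-\Pi\cdot\big(\vartheta y'-\ln(1+\vartheta y')\big),\qquad \mathbb Ee^h=e^F .$$

Terms involving $\Pi=\Pi(t_*)$ are absent when $n=\infty$.

Put $K=\theta a\tilde b'$ and $V=h-\ln(1+K)$. Then $V\le1+C\vartheta\Pi$ and

$$|V|\le\theta|a^\circ||y'-\tilde b'|+\theta|a^\circ-a||\tilde b'|+K^2+C\vartheta^2\Pi(1+b'^2).$$

Up to a bounded factor, weighting by $e^{C\vartheta\Pi}$ replaces $\Pi$ by a Poisson variable of mean at most $4\nu$. For such a variable the second and fourth moments of $a^\circ$ are $O(s^2)$ and $O(s^6)$. Since $\|y-\tilde b\|_2=O(\varepsilon)$, we get

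$$\mathbb E[V^2e^{V_+}]=O(\theta^2s^2\varepsilon^2)=O(\varepsilon^2\ln N/N).$$

Now $\mathbb E[(1+K)e^V]=e^F$ and $\psi(V)\le V^2e^{V_+}$. Therefore

$$\mathbb E[(1+K)V]\ge F-O(\varepsilon^2\ln N/N).$$

Under $Q_\sigma$, each non-root row contributes to $\ln(w_\sigma^*/L_\sigma)$ a sum of $N$ independent copies of $V$, taken under the density $1+K$. Its standard deviation is $O(\varepsilon\sqrt{\ln N})$. The total over these rows thus has mean at least $N^2F-o(\kappa\ln N)$ and standard deviation $O(\kappa\sqrt{\ln N})$. By Cauchy–Schwarz, the root row contributes $O(N\theta s)=O(\kappa)$ in $L^1$.

So $w_\sigma^*\ge L_\sigma e^{N^2F-o(\kappa\ln N)}$ with $Q_\sigma$-probability $1-o(1)$. Lemma 5.3 gives, w.h.p.,

$$\sum_{\sigma\in\mathcal A}w_\sigma^*\ge N!\,e^{N^2F-o(\kappa\ln N)}. \tag{13}$$

After the text ends, advance in turn each clock reading less than $t_*$ until it reads $t_*$. On $G$ all clocks then read $t_*$. The supermartingale property and Markov's inequality give $\sum_{\mathcal A}w^*_\sigma\le N\sum_{\mathcal A}w_\sigma$ w.h.p. Together with (3), (11), (12) and (13), this proves the first assertion.

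*Step 4: typical permutations.* If $(\theta/\lambda)^3=o(\varepsilon)$, then $\theta^2s^2N^2=o(\Phi)$ by (3). In particular $N^2F=o(\Phi)$. With $\ell_e=\ln(1+\vartheta y_e)$,

$$\ln w_\sigma=\nu\sum_e\ell_{\sigma e}M^0_e-\nu\sum_et_eW_e\psi(\ell_{\sigma e})+\theta\sum_ex_ey_{\sigma e},$$

where only the last sum is present if $n=\infty$. Part 2 of Lemma 2.1 gives $\nu\sum_e\psi(\pm\ell_e)\le C\theta^2s^2N^2$. The last sum has nonnegative mean. By (5) and Lemma 2.2,

$$\mathbb E[1_Gw_\sigma^{-1}]\le e^{C\theta^2s^2N^2}=e^{o(\Phi)}.$$

Hence w.h.p. all but $o(N!)$ permutations have $w_\sigma\ge e^{-o(\Phi)}$. Since $k\to\infty$, all but $o(N!)$ have $f(\sigma)<k$. Now apply (11) and (12). ■

### 5.3 The Low Temperature Barrier

Here we plant a false key that is expensive to change at every non-root symbol. The outer cells receive a uniform tilt. The inner cells are then used to strengthen the few symbols for which this was not enough.

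*Proof of Proposition 5.2.* Use Section 5.1 with $q=10^4$ and $t_*=1-\delta$. For $\sigma\in\mathcal C$, let $d_i$ be the sum of $a_e b_{\sigma e}$ over the cells outside root rows that have exactly one coordinate equal to $i$. Split it as $d_i=d_i^{\rm out}+d_i^{\rm in}$ according to the kind of cell.

Call a non-root symbol *weak* if $d_i^{\rm out}<2.5\kappa$. Set $\lambda_e=1.3\lambda$ on the outer cells of non-root rows. If at most $N/\ln N$ symbols are weak, set $\lambda_e=4q\lambda$ on the inner cells of their rows. All other coefficients are zero.

*Step 1: regularity of the marks.* Apply Lemma 2.2 to the pairs $(u,v)=(a,b)$, $(a,a/\bar a)$, $(b,b)$ and $(W,b)$. For the first two pairs, $u_0=\bar a$ and $v_0=Cs^2$. For the last two, $u_0=O(\ln N)$ and $v_0=O(1)$. Union bounds show that the following hold w.h.p.

- **(R1)** In a given family of $O(N)$ sets $I$ of at most $2N$ cells, $\sum_Ia_e^2=s^2|I|+o(s^2N)$.
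- **(R2)** In a given family of at most $N^{CN}$ lists of length $O(\kappa N)$, the sums $\sum\chi a_eb_{e'}$, $\sum\chi b_eb_{e'}$ and $\sum\chi W_eb_{e'}$ are within $o(\kappa N)$ of their means. The sum $\sum\chi a_ea_{e'}$ is within $o(s^2\kappa N)$ of its mean.
- **(R3)** For every $D$ with $|D|\le J+1$ and every permutation $\eta$, the sum $\sum_{e\in D\times D}a_eb_{\eta e}$ is within $o(\kappa^2)$ of its mean, with or without the diagonal cells.

For (R3), only the restriction of $\eta$ to $D$ matters, so there are $N^{O(\kappa)}$ sums. In (R1) we take the full rows and columns, and the outer and inner row and column segments appearing in the $d_i$. In (R2) we take the lists appearing in Steps 3 and 4. They are indexed by two permutations and a subset of the rows.

Let $\mathcal R$ be the event that (R1)–(R3) and part 2 of Lemma 2.1 hold.

*Step 2: the score lost by leaving $\sigma$.* Work under $Q_\sigma$. For $e$ outside root rows and $0\le\mu'\le C\lambda$, revealing $\omega_{\sigma e}$ gives

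$$\ln\mathbb E_{Q_\sigma}\big[e^{-\mu'a_eb_{\sigma e}}\mid\text{past}\big]\le-\mu'\lambda_ea_e^2\,\mathbb E[b\tilde b]+\mu'^2a_e^2 ,$$

because $\mu'|a_e|=o(1)$ and $b$ has exponential tails.

For non-root $i$, let $I$ be the set of cells defining $d_i^{\rm out}$ or $d_i^{\rm in}$. It has $(2\rho+o(1))N$ elements, with $\rho=1-1/q$ or $\rho=1/q$ respectively. For fixed $\alpha>0$, the resulting supermartingale with $\mu'=\alpha\lambda/(4\rho)$ and (R1) give

$$Q_\sigma\Big(\mathcal R,\ \sum_Ia_eb_{\sigma e}\le\mathbb E[b\tilde b]\sum_I\lambda_ea_e^2-\alpha\kappa\Big)\le N^{-\alpha^2/(8\rho)+o(1)}. \tag{14}$$

For $d_i^{\rm out}$, the drift $\mathbb E[b\tilde b]\sum_I\lambda_ea_e^2$ is at least $2.59\kappa$ on $\mathcal R$. Use (14) with $\alpha=0.09$ and with $\alpha=3$. On $\mathcal R$, outside an event of probability $o(1)$, at most $N/\ln N$ symbols are weak and all non-root symbols have $d_i^{\rm out}\ge-\kappa$.

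For $d_i^{\rm in}$ the drift is nonnegative, and for weak $i$ it is then at least $(4-o(1))\kappa$. Use (14) with $\alpha=0.05$, for which $\alpha^2q/8>3$. On $\mathcal R$, outside an event of probability $o(1)$, we conclude that

$$d_i\ge2.4\kappa\quad\text{for every non-root }i .$$

Now let $\eta\in\mathcal B(\sigma)$, and let $D$ be the set of symbols where it differs from $\sigma$. For the rest of the proof, $I$ denotes the set of cells with exactly one coordinate in $D$. Put

$$X(\eta)=\sum_ea_eb_{\eta e},\qquad Y_\eta=\sum_{e\in I}a_eb_{\eta e}.$$

By Cauchy–Schwarz, the sum of $|a_eb_{\sigma e}|$ over root rows and columns is $O(sN)=o(\kappa^2)$. By (R3), the block $D\times D$ contributes $o(\kappa^2)$ to $X(\sigma)$ and to $\sum_{i\in D}d_i$. It contributes at most $J^2/2+o(\kappa^2)$ to $X(\eta)$. Hence

$$X(\eta)-X(\sigma)\le Y_\eta-2.4J\kappa+J^2/2+o(\kappa^2). \tag{15}$$

*Step 3: the score gained at $\eta$.* Fix $\eta$, and note that $\eta e\ne e$ for $e\in I$. Reveal the marks in the order of Section 5.1, and count each term of $Y_\eta$ when its second mark appears. Revealing $\omega_e$ adds $a_eb_e^*+b_ea_e^*$, where:

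- $b_e^*=b_{\eta e}$ if $e\in I$ and $\eta e$ precedes $e$, and $b^*_e=0$ otherwise;
- $a_e^*=a_{\eta^{-1}e}$ if $\eta^{-1}e\in I$ and $\eta^{-1}e$ precedes $e$, and $a^*_e=0$ otherwise.

Since $-2\le a\le\bar a$ and $-11\ln N\le b\le1$, this increment multiplied by $\mu$ is bounded above by $o(1)$. Its conditional log moment generating function at $\mu$ is therefore at most

$$\begin{aligned}&\mu\lambda_{\sigma^{-1}e}\,a_{\sigma^{-1}e}\big(b_e^*\,\mathbb E[a\tilde b]+a_e^*\,\mathbb E[b\tilde b]\big)\\&\qquad+(1+o(1))\frac{\mu^2}2\big((b_e^*)^2\,\mathbb Ea^2+(a_e^*)^2\,\mathbb Eb^2+2a_e^*b_e^*\,\mathbb E[ab]\big).\end{aligned} \tag{16}$$

The three mixed moments here are $O(1)$. We sum (16) over $e$ using (R2), which applies simultaneously to every possible set of weak rows. For a fixed such set, the relevant means under the original law are as follows.

The products in the first line of (16) involve two distinct cells, so they have mean zero. Indeed, $\sigma$ and $\eta$ disagree on every cell of $I$. Also, $\sigma^{-1}e=\eta e$ with $e\in I$ would force $\sigma^2$ to have a fixed point.

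A product $a_e^*b_e^*$ involves a single cell only if $\eta^2e=e$. The coordinate $j\notin D$ of $e$ then has $\sigma(j)\in D$, so there are only $O(J^2)=o(\kappa N)$ such products.

Finally, each cell of $I$ produces exactly one square term, with mean $(1+o(1))s^2$.

On $\mathcal R$, the sum of (16) is consequently at most

$$(1+o(1))\mu^2s^2JN+o(\lambda^2s^2\kappa N)=(0.64+o(1))J\ln N .$$

Thus $\mathbb E_{Q_\sigma}[1_{\mathcal R}e^{\mu Y_\eta}]\le N^{(0.64+o(1))J}$. There are at most $2N^{J+1}$ choices of $\eta$. By Markov's inequality and (15), on $\mathcal R$ and outside an event of $Q_\sigma$-probability $o(1)$,

$$\sum_{\eta\in\mathcal B(\sigma)}e^{\mu(X(\eta)-X(\sigma))}\le N^{(1+0.64-1.92+0.04+o(1))J}\le N^{-0.23J}. \tag{17}$$

By Lemma 5.3, under the original law there is w.h.p. some $\sigma\in\mathcal C$ satisfying (17). Choose one as a function of the marks, so that it is $\mathcal F_{1-\delta}$-measurable.

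*Step 4: return to the actual text.* We have

$$A_e=1+a_e^\circ+(t_e-1)W_e+M_e^{1-\delta},$$

and w.h.p. $a_e^\circ-a_e$ is the same constant for all $e$. Apply (R2) with one sign for each row. Uniformly over $\sigma\in\mathcal C$ and $\eta\in\mathcal B(\sigma)$, on $G\cap\mathcal R$,

$$\Big|\sum_e(t_e-1)W_e(b_{\eta e}-b_{\sigma e})\Big|\le\delta\big(O(J^2)+o(\kappa N)\big)=o(\kappa^2).$$

The terms $U_{ij}$ also contribute $o(\kappa^2)$. After multiplication by $\mu$, both errors are $o(J\ln N)$.

For our chosen $\sigma$ and each $\eta\in\mathcal B(\sigma)$, (6) gives

$$\mathbb E\Big[1_G\exp\Big(\mu\sum_eM_e^{1-\delta}(b_{\eta e}-b_{\sigma e})\Big)\Bigm|\mathcal F_{1-\delta}\Big]\le N^{C\delta J}=N^{o(J)} .$$

Combining these bounds with (17) and applying Markov's inequality once more, we find that w.h.p. the sum in the proposition is at most $N^{(-0.23+o(1))J}\le N^{-J/5}$. ■

## 6 Conclusion

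For a random alphabet and $n\gg N\ln N$, the key takes over the Gibbs measure at $\beta\sim2N\ln N$. At that point the Metropolis chain still needs $(N!)^{1/4+o(1)}$ steps from a random start. Raising $\beta$ lowers the entropy barrier but deepens the traps around false keys. The two effects balance at $\beta\asymp\sqrt{\bar nN\ln N}$, and no choice of $\beta$ makes the worst-start time polynomial.

Our random-start lower bound is restricted to the range of Theorem 1.2(c), which does not include $\beta=n$. Extending it remains open, as does finding the leading constant of $\ln T$ outside the range of Theorem 1.2(b). The results are asymptotic in $N$ and concern this particular chain. They neither conflict with its success on English nor exclude faster attacks of other kinds.
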